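# The Price of Input Perturbation: Tight Bounds for Differentially Private Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost by perturbing the input when the projection onto a convex set $\mathcal S\subseteq\mathbb R^n$ is released under $(\varepsilon,\delta)$-differential privacy. Let $\ell=\log(2/\delta)$, with $\ell$ between logarithmic and a small power of $n$. First, we prove that on every convex set, no private algorithm improves on the squared error of perturb-and-project by more than a factor $O(\sqrt{n\ell})$. Second, for inputs inside $\mathcal S$, we show that Gaussian noise with suitable post-processing is within a factor $O((n/\ell)^{1/3})$ of optimal. Finally, we construct polytopes on which these factors are lost by *every* input perturbation, whatever its noise distribution and post-processing. The main tools are a tracing argument that uses the output of perturb-and-project as its hard distribution, and a pair of codes that no private additive noise can tell apart.

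## 1 Introduction

The simplest way to make a computation differentially private is to add noise to its input once and treat everything else as post-processing. The privacy analysis is then independent of the solver. It is natural to ask what this convenience costs in accuracy.

Cohen-Addad, d'Orsi, Epasto, Mirrokni and Zhong (2024) study this approach for the Euclidean projection $\Pi_{\mathcal S}$ onto a compact convex set. Their perturb-and-project algorithm returns $\Pi_{\mathcal S}(A+\mathbf W)$ for Gaussian $\mathbf W$. Their Theorem 5.1 bounds its error on every input $A\in\mathbb R^n$ in terms of the Gaussian complexity of $\mathcal S$. They suggest that input perturbation is optimal for a large class of projections, but give no general comparison with the best private algorithm.

**Our contribution.** We make this comparison, up to constant factors, in the worst case over convex sets. Input perturbation can lose a polynomial factor, and changing the noise or the post-processing does not repair this. Convexity nevertheless keeps the loss far below the dimension. The exponent is $1/2$ for arbitrary inputs and $1/3$ for inputs in $\mathcal S$.

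## 2 Results

**Setting.** Inputs $A,A'\in\mathbb R^n$ are adjacent if $\|A-A'\|\le\Delta$, and *private* means $(\varepsilon,\delta)$-differentially private for this adjacency. Throughout, $n$ exceeds a large absolute constant, $0<\varepsilon\le1$, and
$$100\log(n/\varepsilon)\ \le\ \ell:=\log(2/\delta)\ \le\ n^{1/7}.$$
Perturb-and-project uses noise of variance $\sigma^2=2\ell\Delta^2/\varepsilon^2$. We rescale so that $\sigma=1$, that is, $\Delta=\varepsilon/\sqrt{2\ell}$. For general $\Delta$, multiply all errors by $\sigma^2$.

**Definition 2.1 (Input perturbation).** An *input perturbation* is an algorithm $A\mapsto f(BA+\mathbf Z)$ such that $A\mapsto BA+\mathbf Z$ is private. Here $B$ is any matrix, $\mathbf Z$ is any random vector whose law does not depend on $A$, and $f$ is any randomized map. All three may depend on $\mathcal S$.

The error of an algorithm $\mathcal M$ on $A$ is $\mathbb E\|\mathcal M(A)-\Pi_{\mathcal S}(A)\|^2$. We compare four worst-case errors, each an infimum over the algorithms allowed.

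| Quantity | Algorithms | Inputs |
|---|---|---|
| $\mathrm{pp}(\mathcal S)$ | perturb-and-project | $\mathbb R^n$ |
| $\mathrm{ip}(\mathcal S)$ | all input perturbations | $\mathbb R^n$ |
| $\mathrm{ip}_{\rm in}(\mathcal S)$ | all input perturbations | $\mathcal S$ |
| $\mathrm{opt}(\mathcal S)$ | all private algorithms | $\mathbb R^n$ |

Restricting the last row to inputs in $\mathcal S$ changes nothing, because $\mathcal M\circ\Pi_{\mathcal S}$ is private whenever $\mathcal M$ is. Hence
$$\mathrm{opt}\le\mathrm{ip}_{\rm in}\le\mathrm{ip}\le\mathrm{pp}\le\min\{n,\operatorname{diam}(\mathcal S)^2\}.$$

**Arbitrary inputs.** We start with the setting of the general theorem of Cohen-Addad et al.

**Theorem 2.2.**

1. Every compact convex $\mathcal S\subseteq\mathbb R^n$ satisfies $\mathrm{opt}(\mathcal S)\ge\Omega(\mathrm{pp}(\mathcal S)^2/n)$.
2. For every $1/\ell\le v\le n$ there is a polytope $\mathcal S\subseteq\mathbb R^n$ with $\mathrm{opt}(\mathcal S)\le2v$ and $\mathrm{ip}(\mathcal S)\ge\Omega(\sqrt{nv})$. It is described by a linear program of size $\mathrm{poly}(n,1/\delta)$.

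The algorithm attaining error $2v$ computes one projection and draws one Laplace variable. For inverse-polynomial $\delta$, the gap therefore occurs between efficient algorithms.

**Admissible inputs.** In the applications to similarities and marginals, the input already lies in $\mathcal S$. This promise reduces the loss, but the loss remains polynomial.

**Theorem 2.3.** Let $\psi(v):=\min\{v^2/\ell,\sqrt{nv}\}$.

1. Every compact convex $\mathcal S\subseteq\mathbb R^n$ satisfies $\mathrm{ip}_{\rm in}(\mathcal S)\le O\big(\ell+\psi(\mathrm{opt}(\mathcal S))\big)$. This is attained by Gaussian noise followed by projection onto either $\mathcal S$ or a net of $\mathcal S$.
2. For every $\ell\le v\le n$ there is a polytope $\mathcal S\subseteq\mathbb R^n$ with $\mathrm{opt}(\mathcal S)\le O(v)$ and $\mathrm{ip}_{\rm in}(\mathcal S)\ge\Omega(\psi(v))$.

**The worst-case price.** The two parts of each theorem match at every error level in the stated range. Taking the worst level gives the following.

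**Corollary 2.4.** With suprema over compact convex subsets of $\mathbb R^n$ having more than one point,
$$\sup_{\mathcal S}\frac{\mathrm{pp}(\mathcal S)}{\mathrm{opt}(\mathcal S)}=\Theta\big(\sqrt{n\ell}\big),\qquad \sup_{\mathcal S}\frac{\mathrm{ip}(\mathcal S)}{\mathrm{opt}(\mathcal S)}=\Theta\big(\sqrt{n\ell}\big),\qquad \sup_{\mathcal S}\frac{\mathrm{ip}_{\rm in}(\mathcal S)}{\mathrm{opt}(\mathcal S)}=\Theta\big((n/\ell)^{1/3}\big).$$

In particular, projecting onto $\mathcal S$ *before* running the algorithm of Theorem 2.3 lowers the worst-case loss on arbitrary inputs from $\sqrt{n\ell}$ to $(n/\ell)^{1/3}$.

The polytope in Theorem 2.3 has $\exp(\Theta(\psi(v)))$ vertices, and we make no efficiency claim for that theorem. Our examples do not assert a gap for the particular sets used for similarities or marginals.

## 3 Related work

**Optimality of projection mechanisms.** Nikolov, Talwar and Zhang (2013) introduced the projection mechanism. They and Nikolov (2015) proved variants of it nearly optimal for linear queries under record adjacency. Their approximation factors involve the logarithm of the universe size, which can be polynomial in the dimension. Błasiok, Bun, Nikolov and Steinke (2019) used nets to obtain instance optimality at constant accuracy under concentrated differential privacy, and left approximate privacy open. Wei, Bienstock and Polychroniadou (2026) study the asymptotic optimality of Gaussian noise among additive noises.

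**Lower bounds.** The closest result to Theorem 2.2(1) is due to Kattis and Nikolov (2017). They derive lower bounds for mean estimation over a symmetric convex body from its Gaussian width. Their bound has the same form as ours, but concerns record adjacency and in general loses polylogarithmic factors in the dimension. Our proofs belong to the fingerprinting method of Bun, Ullman and Vadhan (2014); see Lyu and Talwar (2024) for a geometric version based on exponential tilts. The use of group privacy to gain $\log(1/\delta)$ is due to Steinke and Ullman (2016).

**Estimation under convex constraints.** Least squares can be polynomially worse than other estimators that see the same Gaussian observation (Zhang, 2013; Chatterjee, 2014). Our examples apply to every estimator and every private noise distribution. Estimation through nets and local entropy is classical (Birgé, 1983; Neykov, 2023), and Lemma 5.3 is a standard argument from that literature.

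**Ingredients of the examples.** Thresholded histograms (Korolova et al., 2009) separate approximate from concentrated privacy by a logarithmic function of the dimension (Bun and Steinke, 2016). We compress such a histogram and decode it with a Lipschitz map. Building this map from restricted isometry and Kirszbraun's theorem follows Cohen, DeVore, Petrova and Wojtaszczyk (2022). Lemma 6.2 combines ideas from channel resolvability (Han and Verdú, 1993), masking by small-bias sets (Dodis and Smith, 2005), and max-information under product distributions (Rogers et al., 2016).

## Organization

Section 4 outlines the arguments. Section 5 proves the bounds that hold on every convex set. Section 6 gives the examples and derives the results of Section 2. Appendix A states the standard facts we use.

## Notation

Random variables are bold, logarithms are natural, and asymptotic notation hides absolute constants only. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B(X,r)$ for a closed ball, and $\mathrm{TV}$ for total variation distance. A set is *$r$-separated* if distinct points are at distance at least $r$. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. We call $\boldsymbol\xi$ *subgaussian* if $\mathbb E e^{\langle w,\boldsymbol\xi\rangle}\le e^{\|w\|^2/2}$ for all $w$.

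## 4 Techniques

**Perturb-and-project as a hard distribution.** If perturb-and-project has large error, its output has a large correlation $G$ with the noise $\mathbf W$. We feed this output to a competing algorithm with error $v$. The competitor's answer retains correlation at least $G-\sqrt{nv}$ with $\mathbf W$. On the other hand, resampling a small part of $\mathbf W$ barely moves the projection, so privacy limits this correlation. This gives $G=O(\ell+\sqrt{nv})$.

**Nets and averages.** For admissible inputs we also use the following algorithm.

> **Algorithm 1: Perturb and round**
>
> **Input:** $A\in\mathcal S$ and a scale $\rho$.
>
> 1. Fix a maximal $\rho$-separated set $\mathcal N\subseteq\mathcal S$, independently of $A$.
> 2. Draw $\mathbf W\sim N(0,\mathrm{Id}_n)$.
>
> **Return:** a point of $\mathcal N$ nearest to $A+\mathbf W$.

Its error is $O(\rho^2)$ unless $\mathcal S$ contains a large packing at scale $\rho$. In that case, convexity lets us average about $\rho/\sqrt\ell$ random points of the packing. Privacy hides each point in the average, which forces error $\Omega(\rho\sqrt\ell)$. This explains the term $v^2/\ell$.

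**A compressed histogram.** For the converse, take the convex hull of $\exp(\Theta(L^2))$ random vectors of length $L$. A nonlinear algorithm can express its input as a sparse mixture of vertices and release the heavy weights. Its error is $O(L\sqrt\ell+L^4/n)$. Additive noise hides even the identity of a single vertex, and so incurs error $\Omega(L^2)$. Balancing the two terms gives the exponent $1/3$.

**Arbitrary noise.** Fano's inequality would handle Gaussian noise. General private noise may have bounded support and may be tailored to the vertices. We therefore choose two sets of vertices whose Fourier transforms are uniformly close to that of the full cube. Since every additive noise acts by convolution, this one condition handles all noises at once.

## 5 Lower bounds for every private algorithm

We state the lower bounds in contrapositive form: an accurate private algorithm forces Gaussian noise to be reasonably accurate too.

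**Theorem 5.1.** Let $\mathcal S\subseteq\mathbb R^n$ be compact and convex. Suppose a private algorithm $\mathcal M$ has error at most $v\le n$ on every input in $\mathcal S$. Then:

1. $\mathrm{pp}(\mathcal S)\le O(\ell+\sqrt{nv})$.
2. Algorithm 1 with $\rho=10^5(\sqrt\ell+v/\sqrt\ell)$ has error $O(\ell+v^2/\ell)$ on every input in $\mathcal S$.

Set $r_0:=\sqrt\ell/10$. Two points at distance at most $r_0$ are joined by $k$ adjacency steps, where $k\varepsilon\le\sqrt2\,\ell/10+1\le\ell/5$. Also $\delta e^{\ell/5}/\varepsilon\le e^{-\ell/2}$. By Fact A.1, every private $\mathcal M$ and every event $E$ therefore satisfy
$$\mathbb P[\mathcal M(A)\in E]\le e^{\ell/5}\,\mathbb P[\mathcal M(A')\in E]+e^{-\ell/2}\qquad\text{if }\|A-A'\|\le r_0.\tag{1}$$

Both parts of the theorem use privacy through the next lemma.

**Lemma 5.2 (Privacy limits correlation).** Let $\mathbf A,\mathbf A',\boldsymbol\xi$ be random vectors in $\mathbb R^n$. Suppose $\boldsymbol\xi$ is subgaussian and independent of $\mathbf A'$, and $\mathbb P[\|\mathbf A-\mathbf A'\|>r_0]\le e^{-\ell/2}$. For a private $\mathcal M$ and a fixed $X_0$, put $\mathbf Y=\mathcal M(\mathbf A)-X_0$. Then
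$$\mathbb E\langle\mathbf Y,\boldsymbol\xi\rangle\le2\sqrt\ell\,\big(\mathbb E\|\mathbf Y\|^2\big)^{1/2}.$$

*Proof.* Let $\mathbf T=\langle\mathbf Y,\boldsymbol\xi\rangle/\|\mathbf Y\|$, with $0/0=0$. Define $\mathbf T'$ in the same way from $\mathcal M(\mathbf A')$. Independence gives $\mathbb P[\mathbf T'>\sqrt{2\ell}]\le e^{-\ell}$. Conditioning on $(\mathbf A,\mathbf A',\boldsymbol\xi)$ and applying (1),
$$\mathbb P[\mathbf T>\sqrt{2\ell}]\le e^{-4\ell/5}+2e^{-\ell/2}\le3e^{-\ell/2}.$$
We have $\mathbf T\le\|\boldsymbol\xi\|$ and $\mathbb E\|\boldsymbol\xi\|^4\le n\sum_i\mathbb E\boldsymbol\xi_i^4\le16n^2$. Hence
$$\mathbb E\,\mathbf T_+^2\le2\ell+4\sqrt3\,n e^{-\ell/4}\le4\ell.$$
Apply Cauchy–Schwarz to $\mathbb E[\|\mathbf Y\|\,\mathbf T_+]$. ∎

### 5.1 Tracing through the projection

*Proof of Theorem 5.1(1).* Fix $A\in\mathbb R^n$ and $\tau=1/200$. For $\mathbf W\sim N(0,\mathrm{Id}_n)$ define
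$$F(w):=\Pi_{\mathcal S}(A+\tau w)-\Pi_{\mathcal S}(A),\qquad G:=\mathbb E\langle F(\mathbf W),\mathbf W\rangle .$$
By Fact A.2,
$$\|F(w)-F(w')\|^2\le\tau\langle F(w)-F(w'),w-w'\rangle.\tag{2}$$
Taking $w'=0$ gives $\mathbb E\|F(\mathbf W)\|^2\le\tau G$. We show that $G=O(\ell+\sqrt{nv})$.

We may assume $800\tau G>\ell$. Set $\eta:=\ell/(800\tau G)<1$ and write
$$\mathbf W=\sqrt{1-\eta}\,\mathbf W'+\sqrt\eta\,\boldsymbol\xi,$$
where $\mathbf W',\boldsymbol\xi$ are independent standard Gaussians. Then $\mathbb E[\mathbf W'\mid\mathbf W]=\sqrt{1-\eta}\,\mathbf W$, and the same holds with the roles exchanged. So (2) yields
$$\mathbb E\|F(\mathbf W)-F(\mathbf W')\|^2\le2\tau\big(1-\sqrt{1-\eta}\big)G\le2\tau\eta G=(r_0/2)^2.$$
This distance is a $2\tau$-Lipschitz function of $(\mathbf W',\boldsymbol\xi)$. By Fact A.3 it exceeds $r_0$ with probability at most $\exp(-\ell/(3200\tau^2))\le e^{-\ell/2}$.

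Thus Lemma 5.2 applies with
$$\mathbf A=\Pi_{\mathcal S}(A+\tau\mathbf W),\qquad \mathbf A'=\Pi_{\mathcal S}(A+\tau\mathbf W'),\qquad \mathbf Y=\mathcal M(\mathbf A)-\Pi_{\mathcal S}(A).$$
Since $\mathbf A\in\mathcal S$, we have $\mathbb E\|\mathbf Y-F(\mathbf W)\|^2\le v$. Consequently
$$\mathbb E\langle\mathbf Y,\mathbf W\rangle\ge G-\sqrt{nv},\qquad(\mathbb E\|\mathbf Y\|^2)^{1/2}\le\sqrt{\tau G}+\sqrt v.$$
Moreover $\mathbb E[\boldsymbol\xi\mid\mathbf W,\mathbf Y]=\sqrt\eta\,\mathbf W$, so $\mathbb E\langle\mathbf Y,\boldsymbol\xi\rangle=\sqrt\eta\,\mathbb E\langle\mathbf Y,\mathbf W\rangle$. The lemma now gives
$$G-\sqrt{nv}\le2\sqrt{800\tau G}\,\big(\sqrt{\tau G}+\sqrt v\big)\le57\left(\tfrac32\tau G+\tfrac12v\right)\le\tfrac12G+29v.$$
As $v\le n$, we get $G\le60\sqrt{nv}$.

We have shown that $\mathbb E\|\Pi_{\mathcal S}(A+\tau\mathbf W)-\Pi_{\mathcal S}(A)\|^2=O(\ell+\sqrt{nv})$ for every $A\in\mathbb R^n$. A standard Gaussian is the sum of $200^2$ independent copies of $\tau\mathbf W$. Add these one at a time, apply the bound conditionally at each step, and use the triangle inequality in $L^2$. ∎

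### 5.2 Tracing averages of a packing

**Lemma 5.3 (Rounding to a net).** Let $\rho\ge1$. Suppose that for every $X\in\mathcal S$, every $\rho$-separated subset of $\mathcal S\cap\mathcal B(X,2\rho)$ has at most $e^{\rho^2}$ points. Then Algorithm 1 has error $O(\rho^2)$ on $\mathcal S$.

*Proof.* Let $r\ge\rho$. Contracting towards $X$ by the factor $\rho/r$ shows that $r$-separated subsets of $\mathcal S\cap\mathcal B(X,2r)$ also have at most $e^{\rho^2}$ points. This set is therefore covered by at most $e^{\rho^2}$ balls of radius $r$ centered in $\mathcal S$. By induction, $|\mathcal N\cap\mathcal B(X,2^j\rho)|\le e^{j\rho^2}$ for all $j\ge1$ and $X\in\mathcal S$.

Choose $X^*\in\mathcal N$ within distance $\rho$ of $A$. Let $X\in\mathcal N$ have $D:=\|X-X^*\|\ge4\rho$. If $X$ is returned, then
$$D^2\le2\langle A+\mathbf W-X^*,X-X^*\rangle,$$
and so $\langle\mathbf W,X-X^*\rangle\ge D^2/4$. This has probability at most $e^{-D^2/32}$. For $j\ge5$, the distance from the output to $X^*$ thus lies in $(2^j\rho,2^{j+1}\rho]$ with probability at most
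$$\exp\big(\rho^2(j+1-4^j/32)\big)\le\exp(-4^j/64).$$
Summing over $j$ proves the bound. ∎

**Lemma 5.4 (A subgaussian tilt).** Let $\rho\ge2$, and let $\mathcal P$ be a $\rho$-separated set of at least $e^{\rho^2}$ points in a ball of radius $2\rho$. There is a random $\mathbf u\in\mathcal P$, with mean $\bar u$, such that $(\mathbf u-\bar u)/4$ is subgaussian and $\mathbb E\|\mathbf u-\bar u\|^2\ge\rho^2/4$.

*Proof.* Center the ball at the origin and let $\Lambda(w)=\log\sum_{u\in\mathcal P}e^{\langle w,u\rangle}$. Since $\Lambda$ grows at most linearly, $\Lambda(w)-8\|w\|^2$ has a maximizer $w^*$. Give each $u$ probability proportional to $e^{\langle w^*,u\rangle}$. Then $\bar u=\nabla\Lambda(w^*)=16w^*$, and maximality gives
$$\log\mathbb E e^{\langle w,\mathbf u-\bar u\rangle}=\Lambda(w^*+w)-\Lambda(w^*)-16\langle w^*,w\rangle\le8\|w\|^2 .$$

Next, $\|w^*\|\le\rho/8$, so $|\langle w^*,u\rangle|\le\rho^2/4$ on $\mathcal P$. Each point therefore has probability at most $e^{\rho^2/2}/|\mathcal P|\le1/2$. For an independent copy $\mathbf u'$, we obtain $\mathbb E\|\mathbf u-\bar u\|^2=\frac12\mathbb E\|\mathbf u-\mathbf u'\|^2\ge\rho^2/4$. ∎

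*Proof of Theorem 5.1(2).* It suffices to verify the hypothesis of Lemma 5.3. Suppose it fails, and apply Lemma 5.4 to the resulting packing. Let $\mathbf A\in\mathcal S$ be the average of independent copies $\mathbf u_1,\dots,\mathbf u_b$, where $b=\lceil4\rho/r_0\rceil\le41\rho/\sqrt\ell$. Then
$$\alpha^2:=\mathbb E\|\mathbf A-\bar u\|^2\ge\frac{\rho^2}{4b}\ge\frac{\rho\sqrt\ell}{164}.$$

Replacing $\mathbf u_i$ by $\bar u$ moves $\mathbf A$ by at most $r_0$ and makes it independent of $\mathbf u_i$. Apply Lemma 5.2 with $\boldsymbol\xi=(\mathbf u_i-\bar u)/4$ and $\mathbf Y=\mathcal M(\mathbf A)-\bar u$, and average over $i$:
$$\alpha^2-\alpha\sqrt v\ \le\ \mathbb E\langle\mathbf Y,\mathbf A-\bar u\rangle\ \le\ 8\sqrt\ell\,(\alpha+\sqrt v).$$
If $\sqrt v\le\alpha/2$, this gives $\alpha\le24\sqrt\ell$. In all cases $\alpha^2\le\max\{4v,576\ell\}$. Hence
$$\rho\le164\max\{4v,576\ell\}/\sqrt\ell<10^5(\sqrt\ell+v/\sqrt\ell),$$
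a contradiction. ∎

## 6 Polytopes on which every input perturbation fails

Both examples use the same codes. Let $c_1:=c_0/1208$, with $c_0$ from Fact A.5.

**Lemma 6.1 (Codes).** Let $d\le n$ and $\ell\le L^2\le c_1d$. Put
$$K=201L^2,\qquad M=\lceil e^{3K}\rceil,\qquad s=\lfloor c_1d/L^2\rfloor\ge1.$$
There is a matrix $\Phi$ with columns $u_1,\dots,u_{2M}\in\{\pm1/\sqrt d\}^d$, split into halves $\mathcal U_+,\mathcal U_-$ of size $M$, with the following properties.

1. For all $2s$-sparse $x$, $\frac12\|x\|^2\le\|\Phi x\|^2\le\frac32\|x\|^2$. In particular, $\|u_i-u_j\|\ge1$ and $\langle u_i,u_j\rangle\le1/2$ for $i\ne j$.
2. If $\mathbf u$ is uniform on $\{\pm1/\sqrt d\}^d$ and $\mathbf u_\pm$ is uniform on $\mathcal U_\pm$, then
$$\big|\mathbb E e^{\mathrm i\langle\omega,\mathbf u_\pm\rangle}-\mathbb E e^{\mathrm i\langle\omega,\mathbf u\rangle}\big|\le e^{-K}\qquad\text{for all }\omega\in\mathbb R^d.$$

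*Proof.* Draw the columns independently and uniformly. Since $2s\log(2M)\le1208sL^2\le c_0d$, the first property holds with probability at least $1/2$ by Fact A.5.

The difference in the second property is $2$-Lipschitz in $\omega$ and has period $2\pi\sqrt d$ in each coordinate. It suffices to bound it by $e^{-K}/2$ on a grid of the torus with covering radius $e^{-K}/4$. There is such a grid with at most $(14de^K)^d$ points. Apply Hoeffding's inequality to the real and imaginary parts, for both halves. The failure probability is at most
$$8(14de^K)^d\exp(-Me^{-2K}/32).$$
This is below $1/2$, because $Me^{-2K}\ge e^K$ and $K\ge100\log n$. ∎

**Lemma 6.2 (No private noise separates the halves).** For these codes, and every private map $a\mapsto Ba+\mathbf Z$ on $\mathbb R^d$,
$$\mathrm{TV}\big(LB\mathbf u_++\mathbf Z,\ LB\mathbf u_-+\mathbf Z\big)\le\frac1{4n}.$$

*Proof.* Adding a small independent Gaussian to $\mathbf Z$ preserves privacy, and total variation is lower semicontinuous under weak limits. So we may assume that $\mathbf Z$ has a positive density $p$.

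Let $\gamma$ be the law of $LB\mathbf u$, and let $\mu$ be the law of either $LB\mathbf u_+$ or $LB\mathbf u_-$. The vector $\mathbf Y=LB\mathbf u+\mathbf Z$ has density $q=\gamma*p$. It suffices to prove $\mathrm{TV}(\gamma*p,\mu*p)\le1/(8n)$.

*Step 1: the output says little about a uniform point of the cube.* Split the coordinates into $b\le\min\{n,801L^2/\ell\}$ blocks, each of size at most $\lfloor d\ell/(400L^2)\rfloor$. Changing one block moves $L\mathbf u$ by at most $r_0$.

Let $q_j$ be the density of $\mathbf Y$ given the first $j$ blocks of $\mathbf u$. Thus $q_0=q$ and $q_b(\mathbf Y)=p(\mathbf Z)$. Fix the first $j$ blocks. Averaging (1) over the later blocks and a fresh copy of block $j$ gives
$$\int_Eq_j\le e^{\ell/5}\int_Eq_{j-1}+e^{-\ell/2}$$
for every event $E$. For $E=\{q_j>e^{\ell/5+1}q_{j-1}\}$, this implies $\int_Eq_j\le2e^{-\ell/2}$. Since $b(\ell/5+1)\le K$, a union bound over $j$ yields
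$$\mathbb P\big[p(\mathbf Z)>e^Kq(\mathbf Y)\big]\le2ne^{-\ell/2}.\tag{3}$$

*Step 2: comparison on level sets.* For integers $i,j$ define
$$p_i=p\cdot\mathbf 1[e^i\le p<e^{i+1}],\qquad E_j=\{e^j\le q<e^{j+1}\},\qquad P_i=\int p_i,\qquad Q_j=\int_{E_j}q.$$
Then $\|p_i\|_{L^2}^2\le e^{i+1}P_i$ and $\operatorname{vol}(E_j)\le e^{-j}Q_j$. By Lemma 6.1(2), the Fourier transform of $\gamma-\mu$ is bounded by $e^{-K}$ everywhere. Cauchy–Schwarz and Plancherel's theorem give
$$\int_{E_j}|(\gamma-\mu)*p_i|\le e^{-K}e^{(i-j+1)/2}\sqrt{P_iQ_j}.\tag{4}$$

Total variation is the integral of the positive part of $(\gamma-\mu)*p$, so
$$\mathrm{TV}(\gamma*p,\mu*p)\le\sum_{i-j\le K+1}\int_{E_j}|(\gamma-\mu)*p_i|+\sum_{i-j>K+1}\int_{E_j}\gamma*p_i.$$
The second sum is at most the probability in (3). For each fixed value of $i-j$, we have $\sum\sqrt{P_iQ_j}\le1$. By (4), the first sum is therefore bounded by a geometric series with total at most $7e^{-K/2}$. Finally, $7e^{-K/2}+2ne^{-\ell/2}\le1/(8n)$. ∎

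Below we use that a test between two equally likely distributions at distance at most $1/4$ errs with probability at least $3/8$.

### 6.1 Arbitrary inputs

*Proof of Theorem 2.2(2).* Take the codes with $L^2=\ell$ and $d=\lceil\ell/c_1\rceil$. Let $k=\lfloor(n-1)/d\rfloor$ and $R=L\sqrt k=\Theta(\sqrt n)$. For $\chi\in\{+,-\}$, let $\mathcal V_\chi$ consist of the unit vectors
$$k^{-1/2}(u^{(1)},\dots,u^{(k)}),\qquad u^{(1)},\dots,u^{(k)}\in\mathcal U_\chi.$$
Put $\beta=\min\{\sqrt v,R/2\}=\Theta(\sqrt v)$ and $h=\sqrt{\beta R/8}$. Padding with zero coordinates, define
$$\mathcal S:=\operatorname{conv}\big\{(\chi h,\beta U):\ \chi\in\{+,-\},\ U\in\mathcal V_\chi\big\}\subseteq\mathbb R^n.$$
Equivalently, $\mathcal S$ consists of the points
$$\big((2\lambda-1)h,\ \beta k^{-1/2}\Phi x^{(1)},\dots,\beta k^{-1/2}\Phi x^{(k)}\big),$$
where each $x^{(j)}\ge0$ has total weight $\lambda$ on $\mathcal U_+$ and $1-\lambda$ on $\mathcal U_-$. Since $M=e^{O(\ell)}$, this description has size $\mathrm{poly}(n,1/\delta)$.

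*An accurate algorithm.* Release the first coordinate of $\Pi_{\mathcal S}(A)$ with Laplace noise of scale $\Delta/\varepsilon$, and output zero elsewhere. This is $(\varepsilon,0)$-private. Its error is at most $1/\ell+\beta^2\le2v$.

*Input perturbations.* For $U\in\mathcal V_\chi$, we claim that $A=(0,RU)$ projects to $X=(\chi h,\beta U)$. For any generating point $X'=(\chi'h,\beta U')$,
$$\langle A-X,X'-X\rangle=(1-\chi\chi')h^2-(R-\beta)\beta\,\big(1-\langle U,U'\rangle\big).$$
This is nonpositive if $\chi'=\chi$. Otherwise $\langle U,U'\rangle\le1/2$, and the expression is at most $2h^2-R\beta/4=0$. Fact A.2 proves the claim.

Now choose $\chi$ uniformly and $U$ uniformly from $\mathcal V_\chi$. Given $\chi$, the $k$ blocks of $RU$ are independent copies of $L\mathbf u_\chi$. With the other blocks fixed, $BA+\mathbf Z$ is a private additive-noise release of the remaining block. Switching blocks one at a time, Lemma 6.2 shows that the two laws of $BA+\mathbf Z$ are at distance at most $k/(4n)\le1/4$.

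The sign of the first output coordinate therefore differs from $\chi$ with probability at least $3/8$. Hence $\mathrm{ip}(\mathcal S)\ge3h^2/8=\Omega(\sqrt{nv})$. ∎

### 6.2 Admissible inputs

**Theorem 6.3.** Let $\ell\le L^2\le c_1n$, and take the codes with $d=n$. Then $\mathcal S=\operatorname{conv}\{Lu_1,\dots,Lu_{2M}\}$ satisfies
$$\mathrm{ip}_{\rm in}(\mathcal S)\ge\tfrac3{32}L^2,\qquad\mathrm{opt}(\mathcal S)\le O\big(L\sqrt\ell+L^4/n\big).$$

The upper bound uses a Lipschitz decoder. Let $\mathcal X=\{x\in\mathbb R^{2M}:x\ge0,\ \sum_ix_i=L\}$, and let $\mathcal X_s$ be its $s$-sparse points. By Lemma 6.1(1), $\Phi$ has a $\sqrt2$-Lipschitz inverse on $\Phi\mathcal X_s$. Extend this inverse by Fact A.4 and compose it with $\Pi_{\mathcal X}$. This gives a $\sqrt2$-Lipschitz map $\Psi:\mathbb R^n\to\mathcal X$ with $\Psi(\Phi x)=x$ on $\mathcal X_s$.

> **Algorithm 2: Decode, perturb and threshold**
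>
> **Input:** $A\in\mathbb R^n$.
>
> 1. Compute $x=\Psi(\Pi_{\mathcal S}(A))$ and $I(x)=\{i:x_i\ge1\}$.
> 2. For $i\in I(x)$, draw $\mathbf y_i\sim N(x_i,4)$ independently, and reset it to $0$ if it is at most $1+4\sqrt\ell$. Set all other entries of $\mathbf y$ to $0$.
> 3. Let $\hat{\mathbf x}$ be a point of $\mathcal X_s$ nearest to $\mathbf y$.
>
> **Return:** $\Phi\hat{\mathbf x}$.

*Proof of Theorem 6.3.* *Input perturbations.* Take a uniformly random $Lu_i$ as input. These points are $L$-separated, so an output at distance less than $L/2$ identifies the input, and hence its half. By Lemma 6.2 this fails with probability at least $3/8$. The error is at least $\frac38\cdot\frac{L^2}4$.

*Privacy of Algorithm 2.* Adjacent inputs give $x,x'$ with $\|x-x'\|\le\sqrt2\Delta$. Consider the variant of step 2 that uses the fixed set $J=I(x)\cup I(x')$ on both inputs. By Fact A.1, its two output laws satisfy the $(\varepsilon,\delta/2)$ inequality, since
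$$2(\sqrt2\Delta)^2\log(4/\delta)/\varepsilon^2=2(\ell+\log2)/\ell\le4.$$
The set $J\setminus I(x)$ has at most $L$ elements, and $x_i<1$ on it. On input $x$, each of these coordinates survives the threshold with probability at most $e^{-2\ell}$. So the variant is within total variation $Le^{-2\ell}\le\delta/8$ of the true step 2. The same holds for $x'$. The resulting additive privacy parameter is at most $\delta/2+(1+e^\varepsilon)\delta/8\le\delta$. The remaining steps are post-processing.

*Error of Algorithm 2.* If $x_i<1$, then $(\mathbf y_i-x_i)^2\le x_i$. Otherwise write the noise as $2\mathbf g_i$. If the entry is kept, its squared error is $4\mathbf g_i^2$. If it is reset, its squared error is $x_i^2\le x_i(1+4\sqrt\ell+2|\mathbf g_i|)$. In all cases $\mathbb E(\mathbf y_i-x_i)^2\le x_i(7+4\sqrt\ell)$, so
$$\mathbb E\|\mathbf y-x\|^2=O(L\sqrt\ell).$$

Write $X=\Pi_{\mathcal S}(A)$ as the mean of a distribution on the points $Lu_i$. The average of $s$ independent draws has expected squared distance at most $L^2/s$ from $X$ (Maurey's argument). So some $x^*\in\mathcal X_s$ has $\|\Phi x^*-X\|^2\le L^2/s$. Applying $\Psi$ gives $\|x^*-x\|^2\le2L^2/s$.

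By step 3, $\|\hat{\mathbf x}-x^*\|\le2\|\mathbf y-x^*\|$. The vector $\hat{\mathbf x}-x^*$ is $2s$-sparse, so $\|\Phi\hat{\mathbf x}-\Phi x^*\|^2\le6\|\mathbf y-x^*\|^2$. Combining these bounds,
$$\mathbb E\|\Phi\hat{\mathbf x}-X\|^2=O(L\sqrt\ell+L^2/s)=O(L\sqrt\ell+L^4/n).\qquad∎$$

### 6.3 Putting things together

We need one elementary bound for small errors:
$$\mathrm{opt}(\mathcal S)\ge\Omega\big(\min\{\operatorname{diam}(\mathcal S)^2,1/\ell\}\big).\tag{5}$$
To prove it, take $A,A'\in\mathcal S$ at distance $r=\min\{\operatorname{diam}(\mathcal S),1/\sqrt{2\ell}\}$. They are joined by at most $2/\varepsilon$ adjacency steps. Apply Fact A.1 to the open ball of radius $r/2$ around $A$. For an algorithm with error $v$, Markov's inequality gives $1-4v/r^2\le4e^2v/r^2+1/2$, and (5) follows.

*Proof of Theorem 2.2(1).* If $\operatorname{diam}(\mathcal S)^2\le1/\ell$, then (5) gives $\mathrm{pp}=O(\mathrm{opt})=O(\sqrt{n\cdot\mathrm{opt}})$. Otherwise $\mathrm{opt}=\Omega(1/\ell)$, so $\ell\le\sqrt{n/\ell}=O(\sqrt{n\cdot\mathrm{opt}})$. Theorem 5.1(1) then gives the same conclusion. ∎

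*Proof of Theorem 2.3.* For part 1, use the better of perturb-and-project and Algorithm 1, and apply Theorem 5.1. For part 2, note that $\ell\le\psi(v)\le n$. Apply Theorem 6.3 with $L^2=\max\{\ell,c_1\psi(v)\}$. Since $L^2\le\psi(v)$, both $L\sqrt\ell$ and $L^4/n$ are at most $v$. ∎

*Proof of Corollary 2.4.* If $\operatorname{diam}(\mathcal S)^2\le1/\ell$, all three ratios are $O(1)$ by (5). Otherwise $v:=\mathrm{opt}(\mathcal S)=\Omega(1/\ell)$, and Theorem 2.2(1) gives $\mathrm{pp}/v=O(\sqrt{n\ell})$. Theorem 2.3(1) gives
$$\mathrm{ip}_{\rm in}/v=O\big(\ell^2+\min\{v/\ell,\sqrt{n/v}\}\big).$$
The minimum is at most $(v/\ell)^{1/3}(n/v)^{1/3}=(n/\ell)^{1/3}$. Also $\ell^2\le(n/\ell)^{1/3}$, because $\ell^7\le n$.

For the matching lower bounds, take $v=1/\ell$ in Theorem 2.2(2) and $v=n^{1/3}\ell^{2/3}$ in Theorem 2.3(2). ∎

## A Background

An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\mathbb P[\mathcal M(A)\in E]\le e^\varepsilon\mathbb P[\mathcal M(A')\in E]+\delta$ for all adjacent $A,A'$ and all events $E$.

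**Fact A.1 (Privacy; see Dwork and Roth, 2014).** Let $\varepsilon\le1$.

- Post-processing preserves privacy.
- If $A,A'$ are joined by $k$ adjacency steps, the defining inequality holds with parameters $(k\varepsilon,\ \delta e^{k\varepsilon}/\varepsilon)$.
- Adding independent Gaussian noise of variance at least $2D^2\log(2/\delta)/\varepsilon^2$ to each coordinate of a function with Euclidean sensitivity $D$ is $(\varepsilon,\delta)$-private.
- Adding Laplace noise of scale $D/\varepsilon$ to a real function with sensitivity $D$ is $(\varepsilon,0)$-private.

**Fact A.2 (Projections).** Let $\mathcal S$ be compact and convex. A point $X\in\mathcal S$ equals $\Pi_{\mathcal S}(A)$ if and only if $\langle A-X,X'-X\rangle\le0$ for all $X'\in\mathcal S$. Consequently
$$\|\Pi_{\mathcal S}(A)-\Pi_{\mathcal S}(A')\|^2\le\langle\Pi_{\mathcal S}(A)-\Pi_{\mathcal S}(A'),A-A'\rangle,$$
and $\Pi_{\mathcal S}$ is $1$-Lipschitz.

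**Fact A.3 (Gaussian concentration).** If $f$ is $\kappa$-Lipschitz and $\mathbf W$ is a standard Gaussian vector, then $\mathbb P[f(\mathbf W)>\mathbb Ef(\mathbf W)+t]\le e^{-t^2/(2\kappa^2)}$ for all $t\ge0$.

**Fact A.4 (Kirszbraun, 1934).** A Lipschitz map from a subset of a Euclidean space to another Euclidean space extends to the whole space with the same Lipschitz constant.

**Fact A.5 (Restricted isometry; Baraniuk et al., 2008).** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $N\ge2$ and $k\ge1$ satisfy $k\log N\le c_0d$, and let $\boldsymbol\Phi$ be a $d\times N$ matrix with independent uniform $\pm1/\sqrt d$ entries. With probability at least $1/2$, every $k$-sparse $x$ satisfies $\frac12\|x\|^2\le\|\boldsymbol\Phi x\|^2\le\frac32\|x\|^2$.
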